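# The cost of learning NFAs by merging states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merging states in an arbitrary order identifies the regular languages in the limit by means of nondeterministic finite automata. We determine the cost of this method. For a target with $n$ states it is a tower of three, two or one exponentials, according to the freedom given to the learner. Universal samples, which serve all orders at once, have triply exponential size. On a word-by-word presentation, even the best order needs examples of doubly exponential length. Finally, no strategy can generalize safely with fewer than $2^{\Omega(n)}$ tests or states, even with exact merge tests, backtracking and unlimited computation. The height of each tower is optimal, and no complexity assumption is used.

*Keywords:* Grammatical inference; Finite automata; Universal automaton; State merging; Lower bounds

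## 1. Introduction

A central task of grammatical inference is to recover a regular language from examples, in the sense of identification in the limit [10]. The usual method builds an automaton for the positive examples and merges its states for as long as no negative example is accepted.

For deterministic automata (*DFAs*), the *RPNI* algorithm [22] merges in a fixed order. It identifies an $n$-state target from polynomially many words of length $O(n)$. Later algorithms let the data choose the order [14,15]. Such orders may need exponential characteristic samples [14], and a condition under which polynomial ones exist is given in [8].

Nondeterministic automata (*NFAs*) can be exponentially smaller than *DFAs*, which has motivated algorithms that output them [7]. García, Vázquez de Parga, Álvarez and Ruiz [9] proved that their algorithm *OIL* converges for every merging order. Their proof rests on the existence of a finite *universal sample*, whose size they do not estimate. They suggest using the freedom of order to bring in heuristics and prior knowledge. This raises two questions: how much data does that freedom cost, and can any way of using it profit from the succinctness of *NFAs*?

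Earlier results do not answer these questions. *NFAs* have no polynomial characteristic samples [13], but that obstacle is at most singly exponential. The universal automaton can be doubly exponential in the size of an *NFA* [16], and it can be learned with a number of queries polynomial in its own size [5]. Polynomially many equivalence queries do not suffice for *NFAs* [3], and under cryptographic assumptions *NFAs* cannot be predicted in polynomial time with membership queries [4]. Neither of the last two results covers the test on which merging relies, namely whether a proposed automaton stays inside the target.

In this work we prove three results, all over fixed alphabets.

1. **All orders at once.** The worst-case size of a smallest universal sample is $2^{2^{\Theta(n)}}$ for $n$-state *DFAs* and $2^{2^{2^{\Theta(n)}}}$ for $n$-state *NFAs* (Theorem 5).
2. **The best order.** There are an $n$-state *DFA* and a word-by-word presentation on which *OIL* is wrong, under *every* order, until it has seen a word of length $2^{2^{\Omega(\sqrt n)}}$. The order may even depend on the target. There is also a doubly exponential upper bound (Theorem 10).
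3. **Any strategy.** A learner that may test arbitrary *NFAs* for inclusion in the target needs $2^{\Omega(n)}$ tests or states, even to find an *NFA* inside the target that covers a non-negligible fraction of the positive examples (Theorem 16). Up to the constant in the exponent, it can do no better than learn the *DFA*.

Section 2 fixes the notation. Sections 3, 4 and 5 prove the three results in turn, and Section 6 contains the conclusions.

## 2. Definitions and notations

This section recalls the notions of [9] that we need.

### 2.1. Languages and automata

The empty word is $\lambda$. An *NFA* may have several initial states, and we assume that each of its states lies on an accepting path. A *left word* of a state labels a path from an initial state to it. A *right word* labels a path from it to a final state. The *maximal automaton* $MA(D)$ is the disjoint union of one path for each word of $D$.

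Fix a language $L$ and an automaton $\mathcal A$ with $L(\mathcal A)\subseteq L$. A partition $\pi$ of its states is *safe* if $L(\mathcal A/\pi)\subseteq L$. Two states *conflict* if merging just these two is not safe. This happens, in particular, when a left word of one followed by a right word of the other is outside $L$. Conflicts persist when the automaton is enlarged or other states are merged. The automaton is *irreducible in* $L$ if any two of its states conflict.

The states of the *universal automaton* $\mathcal U$ of $L$ are the intersections of residuals of $L$. There are at most $2^n$ of them if $L$ has an $n$-state complete *DFA*, and at most $2^{2^n}$ if it has an $n$-state *NFA*. We have $L(\mathcal U)=L$, and every automaton accepting a subset of $L$ has a homomorphism into $\mathcal U$ [6]. The fibres of this homomorphism form a safe partition. Hence an automaton irreducible in $L$ is isomorphic to a subautomaton of $\mathcal U$.

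**Definition 1** ([9]). A finite set $D\subseteq L$ is a *universal sample* for $L$ if every subautomaton of $\mathcal U$ that accepts all words of $D$ accepts $L$.

The definition in [9] uses unions of one accepting path for each word of $D$. The two forms are equivalent, since every subautomaton accepting $D$ contains such a union.

We also use the inequality $\operatorname{lcm}(1,\dots,P)\ge 2^P$ for $P\ge7$ [20].

### 2.2. Grammatical inference

A *complete presentation* of $L$ lists all words, possibly with repetitions, each labelled as positive or negative. We consider *OIL* with blocks of one word. It keeps an automaton $\mathcal A$, initially empty, and the set $D_-$ of negative examples seen so far.

A *step* on a positive example $w$ does nothing if $\mathcal A$ accepts $w$. Otherwise it replaces $\mathcal A$ by a quotient of the disjoint union of $\mathcal A$ and $MA(\{w\})$ that is irreducible in the complement of $D_-$. If a new negative example is accepted, the algorithm *restarts*: it repeats the steps on all positive examples, in their original order, using the enlarged $D_-$.

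An *order* is any rule for choosing the quotients. It may be random, and it may depend on the data and on $L$. An *exact step* is defined like a step, except that the quotient must be irreducible in $L$.

**Proposition 2.** *If a hypothesis of OIL accepts a subset of $L$, then it is obtained from the empty automaton by exact steps on the positive examples seen so far, in their order of presentation.*

**Proof.** The accepted languages have only grown since the last restart, so all of them lie in $L$. Each automaton is irreducible in the complement of a set of negative examples. Thus merging any two of its states produces a word outside $L$. ∎

## 3. The size of universal samples

This section finds the worst-case size of universal samples. The main tool extends a given irreducible automaton to all words of the target except some chosen ones, in such a way that no merge can recover the omitted words.

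**Definition 3.** Let $K'\subseteq K$ be languages in which every word begins with $\alpha$ or $\beta$ and has no other occurrence of these letters. Using new letters $h_i,e_j,g_{ij},z_{ij}$, the *envelope* of $(K,K')$ is

$$L=\bigcup_{i,j\in\{1,2\}}\bigl(h_iKe_j\;\cup\;g_{ij}K'e_j\;\cup\;\{g_{ij}z_{ij},\,h_iz_{ij}\}\bigr).$$

Let $\mathcal B$ be a nonempty automaton with $L(\mathcal B)\subseteq K$. The automaton $\widehat{\mathcal B}$ has two more states, *in* and *fin*, which are its only initial and final states. Both $h_1$ and $h_2$ lead from *in* to each initial state of $\mathcal B$. Both $e_1$ and $e_2$ lead from each final state of $\mathcal B$ to *fin*.

The words $h_ixe_j$ with $x\in K\setminus(K'\cup L(\mathcal B))$ are *hidden*. The *completion sequence* lists the four words $g_{ij}z_{ij}$, then the four words $h_iz_{ij}$, and then all non-hidden words of $L$ in length-lexicographic order, with the letters $g_{ij}$ preceding the letters $h_i$.

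If $K$ and $K'$ have *DFAs* (respectively *NFAs*) with $O(n)$ states, then so does their envelope.

**Proposition 4.** *Let $\mathcal B$ be irreducible in $K$. Then $\widehat{\mathcal B}$ is irreducible in $L$, and no automaton obtained from it by exact steps along the completion sequence accepts a hidden word.*

**Proof.** The letters that begin words of $L$ occur nowhere else in them. So initial states have no incoming transitions, conflict with all non-initial states, and are merged with each other in every exact step. The symmetric statement holds for final states. In particular, $\widehat{\mathcal B}$ is irreducible.

Each state of $\mathcal B$ has left words $h_1u,h_2u$ and right words $ve_1,ve_2$, for some $u,v$. It conflicts with the inner state of the path of $h_iz_{ij}$, since no word of $L$ begins with $h_{3-i}$ and ends with $z_{ij}$. It conflicts with each inner state of a path beginning with $g_{ij}$, since no word of $L$ begins with $g_{ij}$ and ends with $e_{3-j}$. Steps on such words therefore build a second part of the automaton, which meets $\widehat{\mathcal B}$ only in *in* and *fin*.

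The first four words create inner states $q_{ij}$. These conflict with each other, because $g_{ij}z_{i'j'}\notin L$ for $(i',j')\ne(i,j)$. For the same reason the inner state of $h_iz_{ij}$ can be merged only with $q_{ij}$. That merge is safe, so irreducibility forces it.

We claim that from now on the second part is entered only at the states $q_{ij}$, and that the left words of $q_{ij}$ are exactly $g_{ij}$ and $h_i$. While the claim holds,

$$h_ixe_j\text{ is accepted}\iff x\in L(\mathcal B)\ \text{ or }\ g_{ij}xe_j\text{ is accepted}.\tag{1}$$

By (1), no hidden word is accepted. Also, a non-hidden word $h_ixe_j$ is already accepted when its turn comes, because either $x\in L(\mathcal B)$ or $g_{ij}xe_j$ came earlier.

It remains to check that a step on a word $g_{ij}xe_j$ preserves the claim. Let $p$ be the new state reached by $g_{ij}$. The letters $\alpha,\beta,z_{i'j'}$ occur only in second position in $L$. Hence $p$ and the four states $q_{i'j'}$ conflict with every state that has a left word of length at least two. Moreover, $p$ conflicts with each $q_{i'j'}\neq q_{ij}$.

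If $p$ were alone in its class, merging it with $q_{ij}$ would add only words $h_iv$ with $g_{ij}v\in L$. These lie in $L$, contrary to irreducibility. So $p$ is merged with $q_{ij}$, and the claim is preserved. ∎

**Theorem 5.**

1. *Over any fixed alphabet, a language with an $n$-state DFA has a universal sample of total length $2^{2^{O(n)}}$. A language with an $n$-state NFA has one of total length $2^{2^{2^{O(n)}}}$.*
2. *Over some fixed alphabet, there are languages with $n$-state DFAs for which every universal sample has $2^{2^{\Omega(n)}}$ words and contains a word of length $2^{2^{\Omega(n)}}$. For NFAs the same holds with $2^{2^{2^{\Omega(n)}}}$.*

**Proof.** (1) Let $\mathcal U$ have $N$ states. It has $2^{O(N^2)}$ subautomata. By the subset construction, each one that does not accept $L$ misses a word of $L$ of length less than $N2^N$. One such word for each subautomaton gives a universal sample.

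(2) Given $k$, we define when two binary words *agree*, together with a set $X$.

- For *DFAs*, $x$ and $y$ agree if $|x|\equiv|y|\pmod k$, and $X=\{0,0^2,\dots,0^k\}$.
- For *NFAs*, $x$ and $y$ agree if no two different bits are at distance $k+2$ in the word $x\triangleright\triangleleft\, y$, and $X=\{0,1\}^k$.

In both cases, two elements of $X$ agree if and only if they are equal. Let $K$ consist of the words of

$$(\alpha+\beta\{0,1\}^*\triangleright)\,\{a,b\}^*\,(\omega+\triangleleft\{0,1\}^*)$$

other than the words $\beta x\triangleright\triangleleft\, y$ in which $x$ and $y$ agree. Let $K'=K\setminus\alpha\{a,b\}^*\omega$. The envelope $L$ has an automaton of the required type with $O(k)$ states.

Put $N=2^{|X|}$. Let $\mathcal C$ be any nonempty automaton over $\{a,b\}$ with at most $N$ states, and name its states by distinct subsets of $X$. Add a new initial state with $\alpha$-transitions to the initial states of $\mathcal C$, and a new final state with $\omega$-transitions from the final states of $\mathcal C$. These are now the only initial and final states. For each state $S$ of $\mathcal C$, add

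- a path $\beta x\triangleright$ from the initial state to $S$, for every $x\in S$;
- a path $\triangleleft\, y$ from $S$ to the final state, for every $y\in X\setminus S$.

The result accepts a subset of $K$. Let $\mathcal B$ be a quotient of it that is irreducible in $K$.

If $x\in S\setminus S'$, then $S$ and $S'$ conflict, because $\beta x\triangleright\triangleleft\, x\notin K$. Every state of $\mathcal C$ has a left word in $\alpha\{a,b\}^*$ and a right word in $\{a,b\}^*\omega$. Every added state has a right word containing $\alpha$ or $\triangleright$, or a left word containing $\omega$ or $\triangleleft$. So the states of $\mathcal C$ also conflict with all added states, and none of them is merged. The hidden words are therefore the words $h_i\alpha u\omega e_j$ with $u\in\{a,b\}^*\setminus L(\mathcal C)$.

By Proposition 4, any finite set of non-hidden words of $L$ is accepted by an automaton that is irreducible in $L$ and rejects all hidden words. That automaton is isomorphic to a subautomaton of $\mathcal U$. Thus, whenever hidden words exist, every universal sample contains one.

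The language $L$ does not depend on $\mathcal C$, so we may vary $\mathcal C$. For each $u$ of length $N-2$, the language $\{a,b\}^*\setminus\{u\}$ has an $N$-state automaton. Hence a universal sample has at least $2^{N-2}$ words.

Next let $\mathcal C$ be a union of cycles of lengths $2,\dots,P$, where $P=\lfloor\sqrt N\rfloor$ and both letters advance one position. Each cycle has one initial state, and all its states except the predecessor of that state are final. Then $u$ is rejected exactly when $\operatorname{lcm}(1,\dots,P)$ divides $|u|+1$. For large $k$, a universal sample therefore contains a word of length at least $2^P$. ∎

## 4. A language that is hard for every merging order

Theorem 5 leaves open the possibility that only badly chosen merges cause trouble. In this section we give a presentation that first leaves the learner no choice and then makes its remaining choices irrelevant.

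### 4.1. Forcing the merges

Let $\Gamma=\{0,\dots,5\}$, let $\bar\Gamma$ be a disjoint copy of it, and let $m\ge2$. For $1\le p\le m$ and $b\in\Gamma$, put $t(p,b)=\beta c^p\bar b$. Let $T(p,b)$ be the set of words of $a^*\Gamma^m$ whose $p$-th letter is $a$ or $b$. Define

$$K_m=\alpha a^*\Gamma^m\;\cup\;\bigcup_{p,b}t(p,b)\,T(p,b)\;\cup\;\{\beta c^p\#c^p:0\le p\le m\}.$$

This language has a *DFA* with $O(m^2)$ states. After $t(p,b)$ it stores $b$, the distance to position $p$, and the number of letters of $\Gamma$ read.

Let $\mathcal G$ have as states $q_0$, $u_0,\dots,u_m$, $v_1,\dots,v_m$ and all words of $\Gamma^{\le m}$. The initial state is $q_0$. The final state is $\lambda$, also written $v_0$. The transitions are

$$q_0\xrightarrow{\beta}u_0,\qquad u_p\xrightarrow{c}u_{p+1},\qquad u_p\xrightarrow{\#}v_p,\qquad v_p\xrightarrow{c}v_{p-1},\qquad by\xrightarrow{b}y,$$

together with the following ones, in which all states that are words have length $m$:

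$$q_0\xrightarrow{\alpha}y,\qquad u_p\xrightarrow{\bar b}y\ \text{ if }y_p=b,\qquad by\xrightarrow{a}yb'.$$

A transition leaving a word deletes its first symbol, and is labelled by that symbol or by $a$. It follows that $L(\mathcal G)\subseteq K_m$.

**Definition 6.** A *shift graph* $G$ consists of a set $V\subseteq\Gamma^m$ of words with no two equal adjacent symbols, some *arcs* of the form $by\to yb'$ between them, and a set of *entries* in $V$.

The subautomaton $\mathcal G[G]$ has the states $q_0,u_p,v_p$ and the suffixes of words of $V$. It keeps all transitions between these states, except that its $a$-transitions are just the arcs and its $\alpha$-transitions lead just to the entries.

Let $W(G)$ be the list formed by $h_2\beta\#e_2$ followed by the words $h_1xe_1$, where $x$ runs through:

- (i) $\beta c^p\#c^p$, for $p=0,\dots,m$;
- (ii) $t(1,y_1)y,\dots,t(m,y_m)y$, for each $y\in V$ in turn;
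- (iii) $\alpha y$, for each entry $y$;
- (iv) $t(1,b)\,a\,yb'$, for each arc $by\to yb'$.

**Proposition 7.** *Let $L$ be the envelope of $(K_m,K')$, for any $K'\subseteq K_m$. Starting from the empty automaton, exact steps along $W(G)$ have only one possible outcome, namely $\widehat{\mathcal G[G]}$. In particular, $\mathcal G[G]$ is irreducible in $K_m$.*

**Proof.** Each word of $W(G)$ has exactly one accepting path in $\widehat{\mathcal G}$, and the union of these paths is $\widehat{\mathcal G[G]}$. We show by induction that the current automaton is the union of the paths of the words treated so far.

If the next word $w$ is accepted, its path is already present. Otherwise, name the states of $MA(\{w\})$ after the corresponding states of that path. The partition by names is safe. It suffices to prove that states with different names conflict. Every safe partition then refines the partition by names, and a strictly finer one gives a reducible quotient.

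Old states conflict with each other by irreducibility. For the other pairs, group the names into *kinds*. Each of *in*, *fin*, $q_0,v_1,\dots,v_m$ is a kind, the states $u_p$ form one kind, and the words of each length form one kind. States of different kinds conflict:

- for *in* and *fin* this was shown in Proposition 4;
- a left word of a later kind followed by a right word of $q_0$ has two letters from $\{\alpha,\beta\}$;
- a left word of $u_p$ needs a continuation containing $\#$ or a letter of $\bar\Gamma$;
- a left word of $v_p$ can be continued only by $c^pe_1$ or $c^pe_2$;
- for $r\geq1$, a left word of a word of length $r$ needs exactly $r$ more letters of $\Gamma$.

Consider the kind of the states $u_p$. Merging two new states creates a loop on $c$, which is not safe. An old state $u_p$ has a right word $\#c^pe_j$, so it conflicts with a new state $u_{p'}$ for $p'\ne p$.

Now consider words of equal positive length. Call an old state $y$ *fixed* if it is a suffix of some $xy\in V$ whose $m$ words in (ii) have all been treated. For each $j\le|y|$, it has the left word $h_1t(|x|+j,y_j)x$. In every continuation of this left word within $L$, the $j$-th letter is $y_j$ or $a$. So a fixed state $y$ conflicts with every state having a right word $y'e_1$ with $y'\in\Gamma^{|y|}\setminus\{y\}$.

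During (ii), an old state that is not fixed is a suffix of the current element of $V$, and has the same name as the new state of its length. After (ii), all these old states are fixed. This settles every new state except the one named $by$ in (iv).

That state has left word $h_1t(1,b)$ and right word $ayb'e_1$. Suppose it does not conflict with an old state $x\in V$. Since $x$ is fixed, the right word forces $x_2\cdots x_m=y$. The left word followed by $xe_1$ forces $x_1=b$. Thus $x=by$. Finally, it conflicts with the new state named $yb'$, because $y$ does not begin with $b$. ∎

**Example 8.** Let $m=2$ and $V=\{01,10\}$, with the arc $01\to10$. In the path of $t(1,0)\,a\,10$, the state before $a$ can be merged only with $01$, and the state after $a$ only with $10$. A learner that must reach an irreducible automaton has to make both merges, and so has to create the arc.

**Proposition 9.** *Let $k\ge3$, $\kappa=4k+1$, $m=2\kappa$ and $f=(45)^\kappa$. There is a shift graph with at least $2^k$ vertices in which, for every $\ell\ge0$, a walk of length $m+\ell$ from an entry to $f$ exists if and only if $\kappa\operatorname{lcm}(1,\dots,2^k)$ does not divide $\ell+1$.*

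**Proof.** For $0\le i<p\le2^k$, let

$$\langle p,i\rangle=3\,b_1\,2\,b_2\,2\cdots b_{2k}\,2,$$

where $b_1\cdots b_{2k}$ lists the $k$ binary digits of $p-1$ and then those of $i$. Repeat $\langle p,0\rangle\cdots\langle p,p-1\rangle$ periodically. Every factor of length $m$ contains a whole word $\langle p,i\rangle$. This determines $p$ and the position of the factor modulo $p\kappa$. Joining consecutive factors by arcs therefore gives disjoint cycles of lengths $p\kappa$, for $1\le p\le2^k$.

Choose one entry on each cycle. For every cycle vertex $y$ that is not the predecessor of an entry, add the factors of length $m$ of $yf$, with arcs between consecutive ones. No vertex has two equal adjacent symbols.

Each added arc increases the number of symbols from $\{4,5\}$ by one. So a walk from an entry to $f$ makes some number $\ell$ of moves on a cycle and then exactly $m$ moves along added arcs. Such a walk exists if and only if $\ell\not\equiv-1\pmod{p\kappa}$ for some $p$. ∎

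### 4.2. Convergence of OIL under the best order

**Theorem 10.**

1. *For every $k\ge3$ there are a language $L$ over a fixed alphabet, with a DFA of $O(k^2)$ states, and a complete presentation of $L$ with the following property. Under every order, OIL is wrong until a word of length at least $2^{2^k}$ has appeared, and each of its correct hypotheses has at least $2^k$ states. The presentation consists of finitely many words of length $O(k)$, followed by all words in length-lexicographic order.*
2. *For every language with an $n$-state NFA over a fixed alphabet, there is an order under which OIL is correct, on any presentation, once all words of length at most $2^{2^{O(n^2)}}$ have appeared.*

**Proof.** (1) Take $G$, $m$ and $f$ from Proposition 9. Let $K'=K_m\setminus\alpha a^ma^*f$, and let $L$ be the envelope of $(K_m,K')$. It has a *DFA* with $O(k^2)$ states, since the words of $K'$ beginning with $\alpha$ need only $O(m)$ states.

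For $\mathcal B=\mathcal G[G]$, the hidden words are the words $h_i\alpha a^{m+\ell}fe_j$ such that $\kappa\operatorname{lcm}(1,\dots,2^k)$ divides $\ell+1$. They exist, and have length at least $2^{2^k}$.

Present $W(G)$, then the first eight words of the completion sequence, then all words in length-lexicographic order. Suppose a hypothesis is correct before any hidden word has appeared. By Proposition 2, it arises by exact steps along a prefix of the list formed by $W(G)$ and the completion sequence. By Propositions 7 and 4, it rejects every hidden word. This is a contradiction.

Any later correct hypothesis also arises by exact steps, and so descends from $\widehat{\mathcal G[G]}$. The states of that automaton conflict pairwise and are never merged.

(2) Fix an $n$-state *NFA* $\mathcal N$ for the target. In a step on $w$, first fold the new path onto the subautomaton of $\mathcal N$ traced by an accepting path of $w$. Then continue with any merges allowed by $D_-$.

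Between two restarts no subautomaton is used twice, since a word accepted by an earlier one is skipped. So every hypothesis has at most $S=n2^{O(n^2)}$ states. The hypothesis is consistent with the data, and *NFAs* with $S$ and $n$ states are equivalent if they agree on all words of length less than $2^{S+n}$. ∎

## 5. Arbitrary merging strategies

A learner could escape Theorem 10 by postponing merges, undoing them, or comparing many runs. This section treats all such learners together, using queries in the sense of [2].

**Definition 11.** A *strategy* is a randomized procedure, with no limit on computation, that outputs an *NFA* after making requests of four types:

- a request for a positive example;
- a membership query;
- an *inclusion test* of an *NFA* $\mathcal A$, answered by "yes" if $L(\mathcal A)\subseteq L$ and by a word of $L(\mathcal A)\setminus L$ otherwise;
- an *equivalence test* of an *NFA* $\mathcal A$, answered by "yes" if $L(\mathcal A)=L$ and by a word of the symmetric difference otherwise.

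It has *budget* $s$ if it makes at most $s$ requests, and the automata that it tests or outputs have at most $s$ states.

One inclusion test decides exactly whether a merge is safe. Quotients of $MA(D_+)$ are no larger than $MA(D_+)$, so for a merging algorithm the bound on states follows from a bound on the size of the sample.

### 5.1. Trails in dense sets

Let $m$ be odd and $q=2^m$. Let $F$ be the field with $q$ elements, and put $\chi(x)=(-1)^{\operatorname{Tr}x}$. We use three standard properties of the cube map [11,21]:

- **(C1)** It is a bijection of $F$.
- **(C2)** For $d\ne0$ and any $e$, at most two pairs $(x,y)$ satisfy $x+y=d$ and $x^3+y^3=e$.
- **(C3)** For $(\eta,\xi)\ne(0,0)$, we have $|\mathbb E_x\,\chi(\eta x+\xi x^3)|\le\theta$, where $\theta=\sqrt{2/q}$.

Expectations are uniform over $F$. For a real function $\psi$, write $\|\psi\|^2=\mathbb E\,\psi^2$ and $\hat\psi(\xi)=\mathbb E_d\,\psi(d)\chi(\xi d)$. Thus $\psi(0)=\sum_\xi\hat\psi(\xi)$ and $\|\psi\|^2=\sum_\xi\hat\psi(\xi)^2$. Put $\rho=3q^{-1/20}$, and take $m$ large enough that $\rho\le1$.

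The point of the next proposition is that the density $\rho$ does not depend on the number of sets. Its proof uses functions with nonnegative Fourier transform as witnesses, as in the study of difference sets [17], and the Halász–Montgomery argument for large values [19].

**Proposition 12.** *Let $C_1,\dots,C_t\subseteq F$ have at least $\rho q$ elements each. Then there are distinct $x_i,y_i\in C_i$, for $1\le i\le t$, such that*

$$x_i^3+y_i^3=x_{i+1}+y_{i+1}\qquad(1\le i<t).\tag{2}$$

**Proof.** Put $\varepsilon=\rho^2/4$. Call a set $R\subseteq F\setminus\{0\}$ *rich* if some real function $\psi$ satisfies

$$\hat\psi\ge0,\qquad\hat\psi(0)=1,\qquad\psi(0)\le2/\rho,\qquad\|\psi1_{F\setminus R}\|\le\varepsilon.$$

The function $\psi=1$ shows that $F\setminus\{0\}$ is rich. A rich set is nonempty, because $\|\psi\|\ge1>\varepsilon$. We will prove that if $R$ is rich and $|C|\ge\rho q$, then

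$$R'=\{x^3+y^3:\ x,y\in C,\ x+y\in R\}$$

is rich. Note that $0\notin R'$ by (C1). The proposition follows by starting from $F\setminus\{0\}$, applying this to $C_1,\dots,C_t$ in turn, and tracing back an element of the last set.

*Squaring the witness.* Let $\varphi=\psi^2/\|\psi\|^2$. It is nonnegative with mean one, and its transform is a multiple of the convolution of $\hat\psi$ with itself. Hence

$$0\le\hat\varphi\le1=\hat\varphi(0),\qquad\varphi(0)\le4/\rho^2,\qquad\mathbb E[\varphi1_{F\setminus R}]\le\varepsilon^2.$$

*Passing through $C$.* Let $f=(q/|C|)1_C$, so that $\mathbb Ef=1$, $f\le1/\rho$ and $\|f\|^2\le1/\rho$. Define

$$S(\eta,\xi)=\mathbb E_x\,f(x)\chi(\eta x+\xi x^3),\qquad g(e)=\frac1q\sum_{x^3+y^3=e}f(x)f(y)\varphi(x+y).$$

Expanding $\varphi$ in characters gives

$$\hat g(\xi)=\sum_\eta\hat\varphi(\eta)\,S(\eta,\xi)^2.\tag{3}$$

By (C1), $g(0)=\varphi(0)\|f\|^2\le4/\rho^3$. If $e\ne0$ and $e\notin R'$, only pairs with $x+y\notin R$ contribute to $g(e)$. Then (C2) gives $0\le g(e)\le2\varepsilon^2/\rho^2=\varepsilon/2$. Therefore

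$$\|g1_{F\setminus R'}\|\le\varepsilon/2+4\rho^{-3}q^{-1/2}.\tag{4}$$

*Reducing the value at zero.* Put $\tau=2\theta/\rho$, which is at most one. Let $\Lambda$ be the set of pairs with $S(\eta,\xi)^2\ge\tau$. It contains $(0,0)$. Put

$$\sigma=\sum_\Lambda S^2,\qquad H(x)=\sum_{(\eta,\xi)\in\Lambda}S(\eta,\xi)\chi(\eta x+\xi x^3).$$

By (C3), and since $|S|\le S^2/\sqrt\tau$ on $\Lambda$,

$$\|H\|^2\le\sigma+\theta\Bigl(\sum_\Lambda|S|\Bigr)^2\le\sigma+\frac{\theta\sigma^2}{\tau}=\sigma+\frac{\rho\sigma^2}{2}.$$

As $\sigma=\mathbb E[fH]$, the Cauchy–Schwarz inequality gives $\sigma^2\le\sigma/\rho+\sigma^2/2$. Thus $\sigma\le2/\rho$.

Write $g=g_1+g_2$, where $\hat g_1$ collects the terms of (3) with $(\eta,\xi)\in\Lambda$. Then

$$\hat g_1\ge0,\qquad\hat g_1(0)\ge1,\qquad g_1(0)\le\sigma\le2/\rho.$$

For the other part, $0\le\hat g_2\le\tau\varphi(0)\le8\theta/\rho^3$ and $\sum\hat g_2\le g(0)\le4/\rho^3$. So $\|g_2\|^2\le32\theta/\rho^6$, and $\|g_2\|\le7\rho^{-3}q^{-1/4}$. Using (4) and $q^{-1/4}=\rho^5/243$, we obtain

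$$\|g_11_{F\setminus R'}\|\le\frac\varepsilon2+11\rho^{-3}q^{-1/4}=\frac\varepsilon2+\frac{11\rho^2}{243}\le\varepsilon.$$

Hence $g_1/\hat g_1(0)$ shows that $R'$ is rich. ∎

**Example 13.** The proposition fails if the cube map is replaced by the identity. Take $t=m$, and let $C_i$ consist of the elements whose $i$-th coordinate over $\mathbb F_2$ is zero. These sets have density $1/2$, but the common value of $x_i+y_i$ must be zero.

### 5.2. A family of target languages

Identify $F$ with $\{0,1\}^m$ using an irreducible polynomial. Choose $\mu\in F$ such that, for every $d\ne0$, the $2m$-bit vector $(d,\mu d)$ has at least $m/5$ ones. Such a $\mu$ exists: by the entropy bound, at most $2^{0.94m}$ pairs $(d,e)$ have fewer ones, and each pair with $d\ne0$ excludes one value of $\mu$.

Fix a deterministic Turing machine, independent of $m$, that runs in polynomial time on $m$ cells with several tracks and marked end cells. Its read-only tracks hold the irreducible polynomial, $\mu$, an *index* in $\{0,1\}^m$, and three field elements $x,x',x''$. It accepts if and only if the index has exactly one 1, $x'=\mu x$ and $x''=x^3$. It always makes at least one move. A *row* is a configuration written as $m$ letters.

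For $j\in\{0,1\}$, let $B_i^j(x)$ be the concatenation of the rows of the accepting computation on $x,\mu x,x^3$ with the 1 of the index in position $i$. The letters of its first row carry a *flag* $j$. For $\mathbf x,\mathbf y\in F^m$, put

$$w(\mathbf x,\mathbf y)=B_1^0(x_1)B_1^1(y_1)\cdots B_m^0(x_m)B_m^1(y_m).$$

These words have length $m^{O(1)}$. A word is *valid* if it has this form and satisfies (2) with $t=m$. By (C1), the valid words split into two sets:

$$Y=\{w(\mathbf x,\mathbf x):\mathbf x\in F^m\},\qquad Z=\{\text{valid }w(\mathbf x,\mathbf y):x_i\ne y_i\text{ for all }i\}.$$

Let $r\in\{1,\dots,2m\}^m$. The language $L_r$ contains all invalid words. It contains a valid word $w(\mathbf x,\mathbf y)$ if, for every $i$, the vectors $(x_i,\mu x_i)$ and $(y_i,\mu y_i)$ have the same $r_i$-th bit.

**Proposition 14.** *The language $L_r$ has an NFA with $O(m)$ states and contains every word outside $Z$. For uniformly random $r$, each word of $Z$ belongs to $L_r$ with probability at most $(9/10)^m$.*

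**Proof.** Clearly $Y\subseteq L_r$. For a word of $Z$, the two vectors differ in at least a tenth of their positions for every $i$. This gives the probability bound.

We recognize the invalid words by the method of [18]. A word is invalid exactly when it has one of the following defects.

1. It is not a nonempty sequence of rows of length $m$ with correct end marks, or a flagged row holds a wrong polynomial or a wrong $\mu$.
2. It breaks one of these layout rules. Each row has one head. Flags cover whole rows, start in the first row, and alternate as $0,1,\dots,0,1$. Flagged rows are initial configurations. A row is accepting exactly when it is last or precedes a flagged row. The first index has a 1 in its first cell, and the last index has a 1 in its last cell.
3. A letter of an unflagged row is not the one that the machine produces from the at most three letters above it.
4. A 1 in the index of a flagged row is not repeated in the next flagged row, if there is one. It must recur in the same cell after flag 0, and in the following cell after flag 1.
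5. One bit of an equation (2) fails, as read from the tracks of four consecutive flagged rows.

Defect 1 needs a counter modulo $m$, and defect 2 needs a constant number of states. For defects 3–5, the automaton guesses a cell and counts modulo $m$ from it, so that it recognizes the same column in later rows. It stores a bounded amount of other information. Thus $O(m)$ states suffice.

It remains to compare the selected bits, and only the behaviour on valid words matters. In a flagged row, the automaton counts the cells up to the 1 of the index, and so learns $i$. It then enters a countdown of length less than $2m$, ending at the cell of the next row that holds bit $r_i$. The countdown stores the remaining distance and the track to be read, but not $i$. The bit found in $B_i^0$ is kept and compared with the bit found in $B_i^1$. This also takes $O(m)$ states. ∎

We now encode the letters by binary words of equal length, and regard words that are not encodings as invalid. This changes the number of states by a constant factor.

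**Proposition 15.** *An NFA with at most $s$ states that accepts no word of $Z$ accepts at most a fraction $ms^3\rho$ of $Y$.*

**Proof.** For an index $i$ and states $p,p',p''$, let $C(i,p,p',p'')$ be the set of $x\in F$ such that $B_i^0(x)$ labels a path from $p$ to $p'$ and $B_i^1(x)$ labels a path from $p'$ to $p''$. Call this set *small* if it has fewer than $\rho q$ elements. The fraction of vectors $\mathbf x$ for which some $x_i$ lies in a small set with index $i$ is at most $ms^3\rho$.

Suppose $w(\mathbf x,\mathbf x)$ is accepted for some other $\mathbf x$. Cut an accepting path at the boundaries of the words $B_i^j$. The states at the cuts define sets $C_1,\dots,C_m$, none of them small. Let $\mathbf x',\mathbf y'$ be given by Proposition 12. Then $w(\mathbf x',\mathbf y')$ lies in $Z$ and has an accepting path through the same states at the cuts. This is a contradiction. ∎

### 5.3. Complexity of arbitrary strategies

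The teacher in the next proof answers for a language outside the family of targets, as in [3,12]. That language is contained in every target, which is what allows it to answer inclusion tests.

**Theorem 16.** *There is a constant $\gamma>0$ such that, for all large $n$, some set $Y$ of binary words of length $n^{O(1)}$ has the following property. For every strategy with budget $2^{\gamma n}$, there are a language $L\supseteq Y$ with an NFA of at most $n$ states and a truthful teacher, who draws positive examples uniformly from $Y$, such that with probability at least $1-2^{-\gamma n}$:*

1. *all counterexamples have length $n^{O(1)}$;*
2. *the output either accepts a word outside $L$, or accepts at most a fraction $2^{-\gamma n}$ of $Y$.*

**Proof.** Choose an odd $m=\Theta(n)$ for which all the languages $L_r$ have *NFAs* with at most $n$ states. Choose $\gamma$ so that $\gamma n\le m/100$, and put $s=2^{m/100}$. For large $m$,

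$$ms^3\rho=3m\,2^{-m/50}\le2^{-m/100}<1.$$

Let the strategy interact with a teacher who answers for the complement $M$ of $Z$ and draws positive examples from $Y$. A failed inclusion test is answered by a word of $Z$. By Proposition 15, an automaton submitted to an equivalence test accepts a word of $Z$ or rejects a word of $Y$, and the teacher returns such a word. This dialogue does not depend on $r$.

Mark the words of $Z$ that the dialogue declares negative. Also mark one word of $Z$ accepted by the output, if there is one. At most $s+1$ words are marked. For random $r$, Proposition 14 shows that some marked word lies in $L_r$ with probability at most

$$(s+1)(9/10)^m\le2^{-m/100}.$$

By averaging, we can fix $r$ so that this bound holds over the randomness of the dialogue alone. Take $L=L_r$. Its teacher copies the teacher for $M$ for as long as the answers are true for $L_r$, and gives arbitrary true answers afterwards.

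Suppose no marked word lies in $L_r$. All negative labels are then true. All positive labels and all affirmative answers to inclusion tests are true as well, because $M\subseteq L_r$. So the two dialogues coincide, and every counterexample lies in $Y\cup Z$.

If the output accepts a word of $Z$, it accepts a marked word, which is outside $L_r$. Otherwise it accepts at most a fraction $2^{-m/100}$ of $Y$, by Proposition 15. ∎

Angluin's algorithm [1] learns the minimal *DFA*, which has at most $2^n$ states, with a budget polynomial in $2^n$ and in the length of the counterexamples. So Theorem 16 is optimal up to the value of $\gamma$.

## 6. Conclusions

We have determined the number of exponentials in the cost of learning *NFAs* by merging states. It is three for samples that must serve every order, two for *OIL* under the best order, and one for unrestricted strategies. The second bound holds even for targets with small *DFAs*, which *RPNI* learns from polynomial data. The third shows that, in the worst case, no merging heuristic turns the succinctness of *NFAs* into a subexponential cost.

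Theorem 10 concerns blocks of one word. Some restriction of this kind is needed, since an order that knows the target can fold a sufficiently rich block onto it. The top exponent in that theorem lies between $\sqrt n$ and $n^2$, and we have not determined it. Theorem 16 concerns *NFA* hypotheses that must stay inside the target. It does not cover learners that may err on both sides, or that may ask whether the target is contained in a given automaton.
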